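# ALTERNATED INERTIA COMPENSATES FOR BAD SCALING IN SPLIT FEASIBILITY PROBLEMS WITH AN AFFINE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaling the operator $A$ together with the set $Q$ leaves a split feasibility problem unchanged, but it changes the alternated inertial projection method of Dong, Liu, Zhong and Zhang. We determine the cost of a bad scale for the version of this method with supporting half-spaces, constant inertia, a small initial stepsize and no auxiliary set. Let $C$ be affine, let $Q$ be any closed convex set, and let $\|A\|\to0$. The worst-case number of iterations for a fixed accuracy has order $\log(1/\|A\|)$ if the relaxation and inertial parameters lie on one of two explicit curves. It has order $\|A\|^{-2}$ for all other admissible parameters, and in particular without inertia. On the same curves, the method solves consistent linear systems from every starting point at a rate governed by the second largest singular value; the largest one costs only an additive logarithm.

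**Keywords.** Alternated inertia; Iteration complexity; Scaling; Split feasibility problem; Steepest descent.

## 1. Introduction

Let $C\subseteq\mathbb R^N$ and $Q\subseteq\mathbb R^M$ be nonempty closed convex sets, and let $A$ be a nonzero $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find}\quad x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$

The basic method for (1.1) is Byrne's CQ algorithm [2]. Yang [3] replaced its two sets by half-spaces, and López et al. [4] gave a stepsize that does not involve $\|A\|$.

Dong and Jiang [5] proposed a projection and contraction method built on a half-space version of

$$F=(I-P_C)+A^T(I-P_Q)A. \tag{1.2}$$

Dong, Liu, Zhong and Zhang [6] added a self-adaptive stepsize and the alternated inertia of Mu and Peng [7]. For constant parameters, their convergence theorem covers the relaxation $\gamma$ and the inertia $\alpha$ in the region

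$$0<\gamma<2,\qquad -1<\alpha<\frac{2-\gamma}{\gamma}. \tag{1.3}$$

This method does not need to know $\|A\|$, but its speed can still depend on $\|A\|$. Replacing $(A,Q)$ by $(sA,sQ)$ preserves (1.1) and multiplies the second term of (1.2) by $s^2$. We ask how many iterations this imbalance costs, and whether the inertia can reduce the cost.

The answer singles out two curves in the region (1.3):

$$\gamma=1,\quad 0<\alpha<1,\qquad\text{and}\qquad 1<\gamma<2,\quad \alpha=\frac1\gamma-1. \tag{1.4}$$

The inertia is negative on the second curve. For the version of the method stated in Section 3, we prove the following results.

(a) Let $C$ be affine and let $Q$ be closed and convex. As $\|A\|\to0$, the worst-case number of iterations for a fixed scale-invariant accuracy has order $\log(1/\|A\|)$ on the curves (1.4), and order $\|A\|^{-2}$ everywhere else in (1.3). See Theorems 3.1 and 4.1.

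(b) Let (1.1) be a consistent linear system, and let $\zeta_1>\dots>\zeta_p$ be the distinct positive eigenvalues of $A^TA$. Put

$$\kappa=\frac{\zeta_1}{\zeta_p},\qquad \kappa_*=\max_i\frac{(\zeta_1-\zeta_i)(\zeta_i-\zeta_p)}{\zeta_1\zeta_p}, \tag{1.5}$$

so that $1+\kappa_*\le\zeta_2/\zeta_p$ when $p\ge2$. On the curves (1.4), relative error $\varepsilon$ is reached from every starting point in $O(\log(2\kappa)+(1+\kappa_*)\log(1/\varepsilon))$ iterations. This order is exact for every matrix with $\kappa_*\ge2$. Off the curves, the worst case has order $\kappa\log(1/\varepsilon)$ for every matrix with large $\kappa$. See Theorems 3.2 and 4.2.

Earlier rate estimates for alternated inertia do not show this effect. Shehu, Dong and Liu [8] proved linear convergence of alternated inertial methods for the SFP under a regularity condition. Iutzeler and Hendrickx [9] identified alternated inertia with alternated relaxation and optimized it for affine iterations. For gradient descent, their complexity still has order $\kappa$.

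On linear systems, the method is equivalent to a relaxed steepest descent. The zigzag of the unrelaxed method was analyzed by Akaike [10] and Yu [11]. Breaking it by relaxing or alternating the steps is an established idea [12, 13, 14, 15], but the guarantees known to us for such rules, when uniform in the starting point and the dimension, do not improve the order $\kappa$. Gu [16] recently proved doubly exponential convergence of cyclic steepest descent with sufficiently long cycles from almost every starting point. That method retains the classical rate at exceptional points, even with only two eigenvalues [17]. Cyclical stepsizes can exploit a spectral gap from every starting point, but are tuned to the spectrum [18, 19]. The bound in (b) has no exceptional starting points and needs no such tuning, and (a) also covers nonlinear problems.

Section 2 fixes the notation. Section 3 states the algorithm and proves the upper bounds. Section 4 gives the examples that establish the lower bounds, and Section 5 concludes.

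## 2. Preliminaries

The solution set $\Gamma$ of (1.1) is always assumed nonempty. We write $\sigma=\|A\|$ and $t_+=\max\{t,0\}$. Infeasibility is measured by

$$R(x)=\operatorname{dist}(x,C)+\frac{\operatorname{dist}(Ax,Q)}{\sigma},$$

which is unchanged when $(A,Q)$ is replaced by $(sA,sQ)$ with $s>0$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

Expanding the squares gives, for nonzero $x$ and $y$,

$$\left\|\frac{x}{\|x\|^2}-\frac{y}{\|y\|^2}\right\|=\frac{\|x-y\|}{\|x\|\,\|y\|}. \tag{2.1}$$

We also use the following standard facts.

**Lemma 2.1** ([20]). *Let $E$ be a nonempty closed convex set.*

(i) *The maps $I-P_E$ and $\operatorname{dist}(\cdot,E)$ are $1$-Lipschitz.*

(ii) *$\langle x-P_Ex,x-z\rangle\ge\|x-P_Ex\|^2$ for all $x$ and all $z\in E$.*

(iii) *If $E$ is affine, then $I-P_E$ is affine, and its linear part is the orthogonal projector onto the normal space of $E$.*

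Given a point $w^k$, put

$$u^k=w^k-P_Cw^k,\quad v^k=Aw^k-P_QAw^k,\quad h^k=A^Tv^k,\quad a_k=\|u^k\|,\quad b_k=\|v^k\|,$$

and define

$$C_k=\{x:\langle u^k,x-P_Cw^k\rangle\le0\},\qquad Q_k=\{y:\langle v^k,y-P_QAw^k\rangle\le0\}.$$

These are the sets of [6] for the functions $\operatorname{dist}(\cdot,C)$ and $\operatorname{dist}(\cdot,Q)$, with the zero subgradient chosen at feasible points. The operator

$$F_k=(I-P_{C_k})+A^T(I-P_{Q_k})A$$

is $(1+\sigma^2)$-Lipschitz and satisfies $F_k(w^k)=u^k+h^k$.

## 3. Main Results

We study Algorithm 1 of [6] with constant inertia and auxiliary set $X=\mathbb R^N$. Its two update forms then coincide.

**Algorithm 1.**

**Step 0.** Choose $(\gamma,\alpha)$ satisfying (1.3), $\mu\in(0,1)$, $\lambda_1>0$ and $x^0,x^1\in\mathbb R^N$. Put $k=1$.

**Step 1.** Let $w^k=x^k$ for even $k$, and $w^k=x^k+\alpha(x^k-x^{k-1})$ for odd $k$. Put $y^k=w^k-\lambda_kF_k(w^k)$, and stop if $y^k=w^k$. Otherwise put

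$$\lambda_{k+1}=\min\left\{\lambda_k,\ \frac{\mu\|w^k-y^k\|}{\|F_k(w^k)-F_k(y^k)\|}\right\},$$

where a zero denominator gives $\lambda_{k+1}=\lambda_k$.

**Step 2.** Put $d^k=w^k-y^k-\lambda_k(F_k(w^k)-F_k(y^k))$ and $x^{k+1}=w^k-\gamma\rho_kd^k$, where

$$\rho_k=\frac{\langle w^k-y^k,d^k\rangle+\lambda_k\big(\|(I-P_{C_k})y^k\|^2+\|(I-P_{Q_k})Ay^k\|^2\big)}{\|d^k\|^2}.$$

Increase $k$ by one and go to Step 1.

**Remark 3.1.** (i) By Lemma 2.1(ii), the algorithm stops exactly when $w^k\in\Gamma$. In that case we continue $\{w^k\}$ as a constant sequence. Any $w^1$ can be obtained by taking $x^0=x^1$.

(ii) As in [9], the inertia amounts to an alternating relaxation. With $D^k=\rho_kd^k$,

$$w^{k+1}=w^k-\gamma_kD^k,\qquad \gamma_k=\begin{cases}\gamma,&k\text{ odd},\\ \gamma(1+\alpha),&k\text{ even}.\end{cases} \tag{3.1}$$

Condition (1.3) says that both values of $\gamma_k$ lie in $(0,2)$.

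**Definition 3.1.** The pair $(\gamma,\alpha)$ is *balancing* if one value of $\gamma_k$ equals $1$ and the other, denoted by $\beta$, lies in $(1,2)$. The balancing pairs are exactly those in (1.4).

We first compute the step explicitly. Inequality (3.3) below is the usual descent estimate from [5, 6].

**Lemma 3.1.** *Let $\lambda_1(1+\sigma^2)<1$ and $w^k\notin\Gamma$. Omitting the index $k$, put*

$$\theta=\Big(1-\lambda\frac{\langle u,u+h\rangle}{a^2}\Big)_+,\qquad \vartheta=\Big(1-\lambda\frac{\langle h,u+h\rangle}{b^2}\Big)_+,$$

*with $\theta=0$ if $a=0$ and $\vartheta=0$ if $b=0$. Then Step 2 is well defined, and*

$$D^k=\frac{\theta a^2+\vartheta b^2}{\|\theta u+\vartheta h\|^2}(\theta u+\vartheta h),\qquad \|D^k\|\ge\frac{1-\lambda_1(1+\sigma^2)}2\cdot\frac{a^2+b^2}{a+\sigma b}. \tag{3.2}$$

*Moreover,*

$$\operatorname{dist}(w^{k+1},\Gamma)^2\le\operatorname{dist}(w^k,\Gamma)^2-\gamma_k(2-\gamma_k)\|D^k\|^2. \tag{3.3}$$

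*Proof.* The formula for the projection onto a half-space gives $(I-P_{C_k})y=\theta u$ and $(I-P_{Q_k})Ay=\vartheta v$. Thus $g:=F_k(y)=\theta u+\vartheta h$ and $d=\lambda g$.

Put $\nu=\theta a^2+\vartheta b^2$. Since $\lambda\le\lambda_1$ and $\|h\|\le\sigma b$,

$$\nu\ge a^2+b^2-\lambda\|u+h\|^2\ge\big(1-\lambda_1(1+\sigma^2)\big)(a^2+b^2)>0.$$

By Lemma 2.1(ii), $\langle g,w-z\rangle\ge\nu$ for every $z\in\Gamma$. In particular, $g\ne0$.

The definitions of $\theta$ and $\vartheta$ give

$$\lambda\langle u+h,g\rangle=\theta(1-\theta)a^2+\vartheta(1-\vartheta)b^2.$$

Hence $\rho=\nu/(\lambda\|g\|^2)$, which is the formula in (3.2). The Lipschitz property of $F_k$ gives $\|g\|\le2\|u+h\|\le2(a+\sigma b)$, and the bound in (3.2) follows.

Finally, $\langle D,w-z\rangle\ge\|D\|^2$ for $z\in\Gamma$. Expanding $\|w-\gamma_kD-z\|^2$ with $z=P_\Gamma w$ proves (3.3). □

### 3.1. An affine set and an arbitrary convex set

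**Assumption 3.1.** The set $C$ is affine, $\lambda_1\le\mu$, and $\sigma^2\le1-\mu$.

Under this assumption, $1-\lambda_1(1+\sigma^2)\ge(1-\mu)^2$. When $a_kb_k>0$, define

$$r_k=\frac{a_k}{b_k},\qquad \eta_k=\sigma\Big(r_k+\frac1{r_k}\Big),$$

and put $\eta_k=\infty$ otherwise. The next lemma shows that a step can be short compared with the residual only when $\eta_k$ is small.

**Lemma 3.2.** *Under Assumption 3.1, if $w^k\notin\Gamma$, then*

$$\|D^k\|\ge\frac{(1-\mu)^2}{6}\min\{\eta_k,1\}\,R(w^k).$$

*Proof.* We have

$$\frac{a^2+b^2}{(a+\sigma b)R(w^k)}=\frac{\sigma(a^2+b^2)}{\sigma(a^2+b^2)+(1+\sigma^2)ab}\ge\frac1{1+2/\eta_k}\ge\frac{\min\{\eta_k,1\}}3.$$

Now apply (3.2). □

When $\eta_k$ is small, the ratio $r_k$ approximately follows a scalar recursion that does not involve $Q$.

**Lemma 3.3.** *Let Assumption 3.1 hold, and put $\omega_k=1/(1-\lambda_k)$. There are $\bar\eta\in(0,1]$ and $K_0>0$, depending only on $\mu$, with the following property. If $\eta_k\le\bar\eta$ and $\gamma_k\ge1$, then $a_{k+1}b_{k+1}>0$ and*

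$$r_{k+1}=\Big((\gamma_k-1)r_k+\frac{\gamma_k\omega_k}{r_k}\Big)(1+\xi_k),\qquad|\xi_k|\le K_0\eta_k. \tag{3.4}$$

*Proof.* All implied constants depend only on $\mu$, and $\eta=\eta_k$ is taken small in terms of $\mu$. Note that $1\le\omega_k\le1/(1-\mu)$.

Each of $\sigma r$, $\sigma/r$ and $\sigma^2$ is at most $\eta$. Since $\|h\|\le\sigma b$, we get $\theta=1-\lambda_k+O(\eta)$ and $\vartheta=1+O(\eta)$. Therefore

$$\omega:=\vartheta/\theta=\omega_k+O(\eta).$$

Put $\tilde g=u+\omega h$. Then $\|\tilde g-u\|=O(\sigma b)=O(\eta a)$, and (3.2) reads

$$D=(a^2+\omega b^2)\frac{\tilde g}{\|\tilde g\|^2}.$$

Using (2.1) and $\sigma(a^2+b^2)=\eta ab$, we obtain

$$D=\Big(1+\frac{\omega}{r^2}\Big)u+O\Big(\frac{\sigma b(a^2+b^2)}{a^2}\Big)=\Big(1+\frac{\omega_k}{r^2}\Big)u+O\Big(\frac{\eta b}{r}\Big).$$

Let $\Pi$ be the orthogonal projector onto the normal space of $C$. By Lemma 2.1(iii), $u^{k+1}=u-\gamma_k\Pi D$. Since $\Pi u=u$,

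$$a_{k+1}=b\Big((\gamma_k-1)r+\frac{\gamma_k\omega_k}{r}\Big)+O\Big(\frac{\eta b}r\Big).$$

The main term is at least $b/r$, so the relative error is $O(\eta)$. By Lemma 2.1(i),

$$|b_{k+1}-b|\le2\sigma\|D\|=O\Big(\frac{\sigma(a^2+b^2)}a\Big)=O(\eta b).$$

Dividing the two estimates proves (3.4). □

To see the role of the inertia, ignore the error in (3.4) and keep $\omega_k$ fixed. Two steps with $\gamma_k=1$ return $r_k$ to its previous value, which is the zigzag. With a balancing pair, the ratio at the over-relaxed indices decreases geometrically, so $\eta_k$ cannot remain small for long.

**Theorem 3.1.** *Let Assumption 3.1 hold, let $(\gamma,\alpha)$ be balancing, and put*

$$L=2\left\lfloor\frac{4\log(1/\sigma)}{\log\beta}\right\rfloor+4.$$

*There is a constant $K$, depending only on $\mu$ and $\beta$, such that for all starting points and all $n\ge1$,*

$$\min_{1\le k\le nL}R(w^k)^2\le\frac Kn\operatorname{dist}(w^1,\Gamma)^2. \tag{3.5}$$

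*If, in addition, $\operatorname{dist}(w^k,\Gamma)\le\tau R(w^k)$ for some $\tau>0$ and all $k$, then*

$$\operatorname{dist}(w^{nL+1},\Gamma)^2\le\exp\Big(-\frac n{K\tau^2}\Big)\operatorname{dist}(w^1,\Gamma)^2. \tag{3.6}$$

*Proof.* Choose $\eta_0\in(0,\bar\eta]$ with

$$K_0\eta_0<1,\qquad\frac{1+K_0\eta_0}{1-K_0\eta_0}\le\sqrt\beta.$$

Call an index $k$ *good* if $\eta_k>\eta_0$. We claim that every $L$ consecutive indices include a good one.

Suppose not, and put $m=(L-2)/2$. Then there is an index $j$ with $\gamma_j=\beta$ such that none of $j,\dots,j+2m$ is good. At these indices $\eta_k\le1$, and hence $\sigma\le r_k\le1/\sigma$. For $k=j,j+2,\dots,j+2m-2$, Lemma 3.3 gives

$$r_{k+1}\ge(1-K_0\eta_0)\frac{\beta\omega_k}{r_k},\qquad r_{k+2}\le(1+K_0\eta_0)\frac{\omega_{k+1}}{r_{k+1}}.$$

The stepsizes do not increase, so $\omega_{k+1}\le\omega_k$. It follows that $r_{k+2}\le r_k/\sqrt\beta$. Since $m>4\log(1/\sigma)/\log\beta$,

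$$\sigma\le r_{j+2m}\le\beta^{-m/2}\sigma^{-1}<\sigma.$$

This contradiction proves the claim.

By (3.3), $\operatorname{dist}(w^k,\Gamma)$ never increases. At a good index, Lemma 3.2 gives

$$\operatorname{dist}(w^{k+1},\Gamma)^2\le\operatorname{dist}(w^k,\Gamma)^2-\frac{R(w^k)^2}K,\qquad K=\frac{36}{(2-\beta)(1-\mu)^4\eta_0^2}.$$

This is also true if $w^k\in\Gamma$. There are at least $n$ good indices among $1,\dots,nL$. Summing over them gives (3.5), and inserting the error bound gives (3.6). □

**Remark 3.2.** For every pair in (1.3), we have $\min\{\eta_k,1\}\ge\sigma$. Under Assumption 3.1, Lemma 3.2 and (3.3) therefore give

$$\min_{1\le k\le n}R(w^k)^2\le\frac{K'}{\sigma^2n}\operatorname{dist}(w^1,\Gamma)^2,\qquad K'=K'(\mu,\gamma,\alpha). \tag{3.7}$$

### 3.2. Linear systems

For linear systems we can treat an arbitrary spectrum, and the logarithm is paid only once.

**Assumption 3.2.** $C=\mathbb R^N$, $Q$ is a single point in the range of $A$, and $\lambda_1(1+\sigma^2)<1$.

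Put $H=A^TA$ and $e^k=w^k-P_\Gamma w^1$. By (3.1) and (3.2), as long as $e^k\neq0$,

$$e^{k+1}=(I-t_kH)e^k,\qquad t_k=\gamma_k\frac{\langle e^k,He^k\rangle}{\|He^k\|^2}. \tag{3.8}$$

The iterates do not depend on $\lambda_k$; the restriction on $\lambda_1$ only ensures that Step 2 is defined. The vectors $e^k$ lie in the range of $H$, so $\|e^k\|=\operatorname{dist}(w^k,\Gamma)$.

Multiplying $H$ by a positive number does not change the sequence $\{e^k\}$. We therefore normalize $\zeta_1=1$ and write $\ell=\zeta_p=1/\kappa$. Then $t_k\ge\gamma_k$, and

$$\|e^{k+1}\|^2=\|e^k\|^2-(2-\gamma_k)t_k\langle e^k,He^k\rangle\le\exp\big(-(2-\gamma_k)\ell t_k\big)\|e^k\|^2. \tag{3.9}$$

Put $\delta=2\ell(1+\kappa_*)$. Since

$$\zeta_i(1-\zeta_i)\le(\zeta_i-\ell)(1-\zeta_i)+\ell\le\delta/2,$$

every $\zeta_i$ is either *small*, meaning $\zeta_i\le\delta$, or *large*, meaning $\zeta_i\ge1-\delta$.

Following Akaike [10], we describe a vector $e$ in the range of $H$ by its spectral weights $m_i=\zeta_i\|e_i\|^2$, where $e_i$ is its component in the eigenspace of $\zeta_i$. For $\delta<1/2$, define

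$$S=\sum_{\text{small}}m_i,\qquad T=\sum_{\text{large}}m_i,\qquad \Phi(e)=\frac{T+\delta S}{\sqrt T}\quad\text{if }T>0.$$

Since $\|He\|^2=\sum_i\zeta_im_i\le T+\delta S$, we have

$$\Phi(e)\ge\sqrt{T+\delta S}\ge\ell\|e\|. \tag{3.10}$$

The next lemma says that $\Phi$ contracts unless a stepsize of order at least $1/\delta$ occurs.

**Lemma 3.4.** *Let Assumption 3.2 hold, let $(\gamma,\alpha)$ be balancing, and let $\delta\le(\beta-1)/4$. Suppose that $\gamma_k=\beta$, that $T>0$ at $e^k$, and that $e^{k+2}\ne0$. Then $T>0$ at $e^{k+2}$, and*

$$\Phi(e^{k+2})\le\beta^{-1}\exp\big(10\delta(t_k+t_{k+1})\big)\Phi(e^k).$$

*Proof.* Write $t=t_k$ and $s=t_{k+1}$. Quantities with no prime, one prime and two primes refer to $e^k$, $e^{k+1}$ and $e^{k+2}$, respectively. We have $s,t\ge1$, $\delta<1/4$ and $\beta(1-\delta)>1$.

*The over-relaxed step.* By (3.8),

$$t\ge\frac{\beta(S+T)}{T+\delta S}. \tag{3.11}$$

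For large $\zeta_i$, this gives

$$t>t\zeta_i-1>\frac{\beta(1-2\delta)S}{T+\delta S}\ge0.$$

Thus $0<\sqrt{T'}\le t\Phi$ and $\sqrt{T'}\ge\beta(1-2\delta)S/\Phi$. For small $\zeta_i$ we have $|1-t\zeta_i|\le\exp(\delta t)$, so $S'\le\exp(2\delta t)S$. Since $(1-2\delta)^{-1}\le1+4\delta\le\exp(4\delta t)$, we obtain

$$U:=\delta\sqrt{T'}\le\delta t\,\Phi,\qquad V:=\frac{S'}{\sqrt{T'}}\le\beta^{-1}\exp(6\delta t)\,\Phi. \tag{3.12}$$

*The unrelaxed step.* Since $\gamma_{k+1}=1$, we have $s\sum_i\zeta_im_i'=S'+T'$. Hence

$$B:=\sum_{\text{large}}(s\zeta_i-1)m_i'=\sum_{\text{small}}(1-s\zeta_i)m_i'\le S'.$$

The second sum is nonnegative if $s\delta\le1$, and the first is nonnegative if $s\delta>1$. Thus $B\ge0$.

Under the probability weights $m_i'/T'$ on the large eigenvalues, $s\zeta_i-1$ has mean $B/T'$ and variance at most $s^2\delta^2/4$. Therefore

$$\frac{B^2}{T'}\le T''\le\frac{B^2}{T'}+\frac{s^2\delta^2T'}4. \tag{3.13}$$

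The upper bound gives $\sqrt{T''}\le V+sU/2$. Also, $s(1-\delta)T'\le S'+T'$ gives $sU/2\le\delta V+U$. Consequently,

$$\sqrt{T''}\le(1+\delta)V+U. \tag{3.14}$$

It remains to estimate $\delta S''/\sqrt{T''}$.

**Case 1.** Let $s\delta\le1$. Then $0\le1-s\zeta_i\le1$ for small $\zeta_i$. By (3.13), $S''\le B\le\sqrt{T'T''}$. Since $e^{k+2}\ne0$, this forces $T''>0$, and $\delta S''/\sqrt{T''}\le U$.

**Case 2.** Let $s\delta>1$. Then $s\zeta_i-1\ge s/2$ for large $\zeta_i$, and $|1-s\zeta_i|\le s\delta$ for small $\zeta_i$. Hence $T''>0$ and $\delta S''/\sqrt{T''}\le2s\delta^3V\le s\delta V$.

In both cases, (3.14) and (3.12) give

$$\Phi''\le(1+2\delta s)V+2U\le\beta^{-1}\big(\exp(6\delta t+2\delta s)+4\delta t\big)\Phi\le\beta^{-1}\exp\big(10\delta(t+s)\big)\Phi.\qquad\square$$

**Theorem 3.2.** *Let Assumption 3.2 hold, let $(\gamma,\alpha)$ be balancing, and let $0<\varepsilon<1$. For all starting points, $\operatorname{dist}(w^k,\Gamma)\le\varepsilon\operatorname{dist}(w^1,\Gamma)$ whenever*

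$$k\ge4+\frac2{\log\beta}\left(\log(2\kappa)+\frac{49(1+\kappa_*)}{2-\beta}\log\frac1\varepsilon\right). \tag{3.15}$$

*Proof.* Choose $j\in\{1,2\}$ with $\gamma_j=\beta$. Suppose that $\|e^{j+2n}\|>\varepsilon\|e^1\|$ for some $n\ge1$, and put $\Sigma=\sum_{k=j}^{j+2n-1}t_k$. By (3.9),

$$\delta\Sigma\le\frac{4(1+\kappa_*)}{2-\beta}\log\frac1\varepsilon. \tag{3.16}$$

We claim that

$$n\log\beta\le12\delta\Sigma+\log(2\kappa/\varepsilon). \tag{3.17}$$

If $\delta>(\beta-1)/4$, this follows from $\log\beta\le4\delta$ and $\Sigma\ge2n$.

Now let $\delta\le(\beta-1)/4$. Let $n_0$ be the first $i\in\{0,\dots,n-1\}$ such that $T\ge\delta S$ at $e^{j+2i}$, and put $n_0=n$ if there is none. For $i<n_0$, the bound (3.11), which also holds when $T=0$, gives $t_{j+2i}\ge1/(2\delta)$. Hence $n_0\le2\delta\Sigma$.

If $n_0<n$, then at $e^{j+2n_0}$ we have $T>0$ and $\Phi\le2\sqrt T\le2\|e^1\|$. By (3.10) and repeated use of Lemma 3.4,

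$$\ell\varepsilon\|e^1\|\le\Phi(e^{j+2n})\le2\beta^{-(n-n_0)}\exp(10\delta\Sigma)\|e^1\|.$$

Thus

$$(n-n_0)\log\beta\le10\delta\Sigma+\log(2\kappa/\varepsilon),$$

which is also true if $n_0=n$. Adding $n_0\log\beta\le2\delta\Sigma$ proves (3.17).

By (3.16) and (3.17), $n\log\beta$ is at most the expression in parentheses in (3.15). The least integer $n$ exceeding this bound therefore satisfies $\|e^{j+2n}\|\le\varepsilon\|e^1\|$. For this $n$, the index $j+2n$ is at most the right-hand side of (3.15). Since $\|e^k\|$ does not increase, the theorem follows. □

**Remark 3.3.** For positive definite $H$, the substitution $e=H^{1/2}x$ turns (3.8) into steepest descent for $\frac12\langle x,Hx\rangle$, with the exact line search step multiplied by $\gamma_k$. Theorem 3.2 therefore also holds, in the energy norm, for steepest descent with every second step lengthened by a fixed factor $\beta\in(1,2)$.

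## 4. Examples and Sharpness

We begin with the iteration (3.8) in the plane.

**Lemma 4.1.** *Consider (3.8) with $H=\operatorname{diag}(1,\ell)$, where $0<\ell<1$.*

(i) *If $(\gamma,\alpha)$ is not balancing, there is $K_1=K_1(\gamma,\alpha)$ such that, for every sufficiently small $\ell$, some $e^1\ne0$ satisfies $\|e^k\|\ge(1-K_1\ell)^k\|e^1\|$ for all $k$.*

(ii) *If $(\gamma,\alpha)$ is balancing and $e^1=(\sqrt\ell,1)$, then $\|e^{n+1}\|>\|e^1\|/2$ whenever $64^n\ell\le1$.*

*Proof.* Put $z_k=(e^k_1)^2/(\ell(e^k_2)^2)$. Then

$$t_k=\gamma_k\frac{1+z_k}{\ell+z_k},\qquad z_{k+1}=z_k\Big(\frac{1-t_k}{1-\ell t_k}\Big)^2=:f_{\gamma_k,\ell}(z_k).$$

As $\ell\to0$, the function $f_{c,\ell}$ converges uniformly on compact subsets of $(0,\infty)$ to

$$f_c(z)=\frac{((c-1)z+c)^2}{z}.$$

(i) Let $c\le c'$ be the two values of $\gamma_k$. It suffices to find an orbit with $z_{k+2}=z_k$ that lies in a compact subset of $(0,\infty)$ independent of $\ell$. Indeed, $z_k$ and $t_k$ are then bounded by some $K_1$. The second coordinate initially has modulus

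$$(1+z_1\ell)^{-1/2}\|e^1\|\ge(1-K_1\ell)\|e^1\|,$$

and each step multiplies it by at least $1-K_1\ell$.

If $c=c'=1$, take $z_k\equiv1$. Otherwise $c\ne1$, because the pair is not balancing. Put $G=f_{c'}\circ f_c$. Then

$$\lim_{z\to\infty}\frac{G(z)}z=(c-1)^2(c'-1)^2<1.$$

If $c>1$, then $f_c>0$ and $G\ge4c'(c'-1)$ on $(0,\infty)$, so $G(z)>z$ for small $z$. If $c<1$, then $f_c>0$ on $(c/(1-c),\infty)$, and $G$ tends to infinity at the left endpoint of this interval.

In either case, there is a compact interval $J\subset(0,\infty)$ on which $f_c>0$ and at whose endpoints $G(z)-z$ has opposite signs. For small $\ell$, the intermediate value theorem gives a fixed point $z\in J$ of $f_{c',\ell}\circ f_{c,\ell}$. Both $z$ and $f_{c,\ell}(z)$ lie in a fixed compact subset of $(0,\infty)$. Start at $z$ if $\gamma_1=c$, and at $f_{c,\ell}(z)$ otherwise.

(ii) Put $Z_k=\max\{z_k,1/z_k\}$, so that $Z_1=1$. If $Z_k\le1/(8\ell)$, then

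$$t_k\le\frac{2(1+z_k)}{z_k}\le4Z_k\le\frac1{2\ell},\qquad t_k-1\ge\frac{1-\ell}{\ell+z_k}\ge\frac1{4z_k}.$$

It follows that

$$\frac1{16z_k}\le z_{k+1}\le\frac{16(1+z_k)^2}{z_k}\le64Z_k.$$

By induction, $Z_k\le64^{k-1}$ for $k\le n$, and so $\ell\sum_{k\le n}t_k\le4/63$. The second coordinate of $e^{n+1}$ is therefore at least $59/63$, whereas $\|e^1\|<\sqrt2$. □

**Example 4.1.** In $\mathbb R^2$, take

$$C=\{x:x_1=0\},\qquad Ax=\sigma x_2,\qquad Q=\{0\},$$

and let Assumption 3.1 hold. The problem is to intersect two perpendicular lines. We have $\Gamma=\{0\}$ and $R(x)=|x_1|+|x_2|\ge\|x\|$.

The operator $F_k$ acts on the two coordinates separately and is $1$-Lipschitz. Since $\lambda_1\le\mu$, it follows that $\lambda_k\equiv\lambda_1$. Formula (3.2) holds with $\theta=1-\lambda_1$ and $\vartheta=1-\lambda_1\sigma^2$. Hence $e^k=w^k$ follows (3.8) with

$$H=\operatorname{diag}(1,\ell),\qquad \ell=\frac{\sigma^2(1-\lambda_1\sigma^2)}{1-\lambda_1}\asymp\sigma^2.$$

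**Theorem 4.1.** *Fix $0<\lambda_1\le\mu<1$, a pair $(\gamma,\alpha)$ satisfying (1.3), and $\varepsilon\in(0,1/2]$. Let $\mathcal N(\sigma)$ be the supremum of the first index $k$ at which Algorithm 1 gives*

$$R(w^k)\le\varepsilon\operatorname{dist}(w^1,\Gamma).$$

*The supremum is over all dimensions, all solvable problems (1.1) with $C$ affine and $\|A\|=\sigma$, and all starting points. Then, as $\sigma\to0$,*

$$\mathcal N(\sigma)\asymp\begin{cases}\log(1/\sigma),&\text{if }(\gamma,\alpha)\text{ is balancing},\\ \sigma^{-2},&\text{otherwise}.\end{cases}$$

*Proof.* The upper bounds follow from (3.5) and (3.7).

For the lower bounds, apply Lemma 4.1 to Example 4.1. It gives a starting point with $R(w^k)>\frac12\operatorname{dist}(w^1,\Gamma)$ for all $k\le1+\log(1/\ell)/\log64$ in the balancing case, and for all $k<1/(2K_1\ell)$ otherwise. □

The next example shows that $\kappa_*$ is the correct quantity in Theorem 3.2.

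**Example 4.2.** Let Assumption 3.2 hold, let the pair be balancing, and let $A$ be any matrix with $\kappa_*\ge2$. Normalize $H$ as in Section 3.2, and let $\zeta\in(\ell,1)$ be an eigenvalue attaining the maximum in (1.5). Put

$$\varrho=\frac{\kappa_*}{\kappa_*+2}\ge\frac12,\qquad\psi(z)=\varrho\left(1-\frac{2(z-\ell)(1-z)}{\ell\kappa_*}\right).$$

Then $\psi(0)=1$, $\psi(\ell)=\psi(1)=\varrho$ and $\psi(\zeta)=-\varrho$. Hence $\psi(z)=(1-tz)(1-sz)$, where

$$\ell<1/t<\zeta<1/s<1,\qquad 1/t+1/s=1+\ell.$$

In particular, $s(1-\zeta)<1$.

Assign weights to the eigenvalues $\ell$, $\zeta$ and $1$ by

$$m_\ell\ge0,\qquad m_\zeta=\frac{\beta-1}{2(t\zeta-1)},\qquad m_1=\frac{(\beta-1)/2+(1-t\ell)m_\ell}{t-1}.$$

Since $(t\zeta-1)(1-s\zeta)=(t-1)(s-1)=\varrho$, their sum at $m_\ell=0$ is

$$\frac{(\beta-1)s(1-\zeta)}{2\varrho}<1.$$

We can therefore choose $m_\ell>0$ so that the sum equals $1$. Summing over $z\in\{\ell,\zeta,1\}$, we then have

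$$\sum_z(tz-1)m_z=\beta-1,\qquad\sum_z(1-sz)(1-tz)^2m_z=-\sum_z\psi(z)(tz-1)m_z=0.$$

Let $e$ be a vector with these weights. The first identity says that the over-relaxed step from $e$ has stepsize $t$. The second says that the following unrelaxed step has stepsize $s$. The two steps multiply all weights by $\varrho^2$, so the pattern repeats.

Take $e^1=e$ if $\gamma_1=\beta$, and $e^1=(I-tH)e$ otherwise. Then

$$\|e^{2n+1}\|=\Big(\frac{\kappa_*}{\kappa_*+2}\Big)^n\|e^1\|\qquad\text{for all }n\ge0. \tag{4.1}$$

**Theorem 4.2.** *Let Assumption 3.2 hold, and let $\varepsilon\in(0,1/2]$. Let $\mathcal N_A(\varepsilon)$ be the supremum, over all starting points, of the first $k$ with $\operatorname{dist}(w^k,\Gamma)\le\varepsilon\operatorname{dist}(w^1,\Gamma)$. The following estimates hold with constants depending only on $(\gamma,\alpha)$.*

(i) *If the pair is balancing and $\kappa_*\ge2$, then $\mathcal N_A(\varepsilon)\asymp\log\kappa+\kappa_*\log(1/\varepsilon)$.*

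(ii) *If the pair is not balancing and $\kappa$ is sufficiently large in terms of $(\gamma,\alpha)$, then $\mathcal N_A(\varepsilon)\asymp\kappa\log(1/\varepsilon)$.*

*Proof.* The upper bound in (i) is Theorem 3.2. The upper bound in (ii) follows from (3.9) and $t_k\ge\gamma_k$.

A plane spanned by eigenvectors for $\zeta_1$ and $\zeta_p$ is invariant under (3.8). On this plane, Lemma 4.1 gives the lower bound in (ii) and the term $\log\kappa$ in (i). The term $\kappa_*\log(1/\varepsilon)$ follows from (4.1), since $\varrho\ge\exp(-2/\kappa_*)$. □

**Remark 4.1.** The factor $\varrho$ has two classical meanings.

(i) The polynomial $\psi$ is bounded in modulus by $\varrho$ on the positive spectrum and alternates at three eigenvalues. Thus $\varrho$ is the best two-step factor obtainable from two fixed stepsizes chosen with full knowledge of the spectrum.

(ii) When an intermediate eigenvalue is present, $\sqrt\varrho$ is the essential infimum, over the starting points, of the asymptotic factor of unrelaxed steepest descent. This is the result of Akaike and Yu [11, Theorem 1.3], rewritten in terms of $\kappa_*$.

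For $\kappa_*\ge2$, the worst-case asymptotic rate with balancing inertia therefore matches the essential best-case rate of the unrelaxed method, up to a constant factor in the exponent.

## 5. Conclusion

The convergence theory of [6] applies equally to all parameters in (1.3), but their worst-case complexity differs. When $C$ is affine and $\|A\|\to0$, Algorithm 1 reduces the cost of bad scaling from $\|A\|^{-2}$ to $\log(1/\|A\|)$ exactly on the two curves (1.4). On consistent linear systems, the same parameters remove the largest singular value from the linear rate. These results describe what the inertia achieves by itself; they do not claim an advantage over explicit rescaling or conjugate gradients.

We have not treated general non-affine sets $C$, half-spaces generated by functions other than distances, or a proper auxiliary set $X$. We also leave open whether the logarithmic factor in Theorem 3.1 can be made additive, as it is in Theorem 3.2.
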